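\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def\cM{{\cal M}}
\def\cK{{\cal K}}
\def\cR{{\cal R}}
\def\cV{{\cal V}}
\def\hT{{\hat T}}
\def\hZ{{\hat Z}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\tr{{\rm tr}\,}
\def\re{{\rm Re}\,}
\newcommand\norm[1]{\| #1 \|}
\newcommand\hs[1]{\| #1 \|_2}
\newcommand\ip[2]{\langle #1 , #2 \rangle}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\blacksquare$\\}
\newenvironment{rem}{\noindent {\bf Remark. }}{\hfill $\square$\\}

\begin{document}

\letter{Optimal contraction rates of bistochastic quantum channels
with few Kraus operators}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that a bistochastic channel on an $N$-level system, $N\ge2$,
with $k$ Kraus operators can be strictly contractive if and only if
$k\ge3$ and $k^2\ge 2N-1$. For $\sqrt N\ll k\ll N$ we show that the
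smallest possible contraction rate is $1-(1+o(1))k/(2N)$. These results
limit the entropy production that can be deduced from strict
contractivity.
\end{abstract}

\nosections

Let $\cM_N$, $N\ge2$, be the algebra of $N\times N$ complex matrices,
with identity $I$. A channel $T$ on $\cM_N$ acts on density matrices by
$\hT(\sigma)=\sum_{i=1}^k V_i\sigma V_i^*$. It is bistochastic when its
Kraus operators satisfy
\begin{equation}
\sum_i V_iV_i^*=\sum_i V_i^*V_i=I .
\label{eq:bis}
\end{equation}
We write $\cV_{N,k}$ for the compact set of tuples $V=(V_1,\ldots,V_k)$
obeying (\ref{eq:bis}). Physically, $k$ is the dimension of an
environment, initially in a pure state, with which the system interacts
during one time step.

We use $\norm{\cdot}_p$ for the Schatten norms and $\norm{\cdot}$ for the
operator norm. The contraction rate of $\hT$ is the least $C$ such that
$\norm{\hT(\sigma)-\hT(\sigma')}_1\le C\norm{\sigma-\sigma'}_1$ for all
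density matrices $\sigma,\sigma'$. The channel is strictly contractive if
$C<1$. Building on an estimate of Streater \cite{str}, Raginsky
\cite{rag} related this rate to the growth of the von Neumann entropy
$S$.

\begin{theorem}[\cite{rag}]\label{th:rag}
If $T$ is bistochastic with contraction rate $C<1$, then every density
matrix $\sigma$ satisfies
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge\frac{1-C}{2}\,\hs{\sigma-I/N}^2 .
\label{eq:rag}
\end{equation}
\end{theorem}

By a later result of Hirche and Tomamichel \cite[Lemma 4.1]{ht}, the
right-hand side may be replaced by $(1-C)[\ln N-S(\sigma)]$. In support
of the hypothesis $C<1$, it is recalled in \cite{rag} that strictly
contractive channels are dense among the bistochastic ones. This can be
seen by adding a little depolarizing noise, which however raises the
number of Kraus operators to $N^2$.

It is therefore natural to ask how small the environment can be. For
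which $k$ does the density statement survive, and how large can the
coefficient $1-C$ then be? Put
$$
\beta(N,k):=\max\{1-C : V\in\cV_{N,k}\}.
$$
We shall show that $\beta(N,k)>0$ exactly when $k\ge3$ and $k^2\ge2N-1$,
and that density holds in all these cases. For fixed $\epsilon>0$ and
$\sqrt{(2+\epsilon)N}\le k\le N$, the order of $\beta(N,k)$ is $k/N$.
Moreover,
\begin{equation}
\beta(N,k)=(1+o(1))\frac{k}{2N}
\qquad\mbox{as } k^2/N\to\infty,\ k/N\to0 .
\label{eq:main}
\end{equation}

Let us compare this with earlier work. Strict contractivity is equivalent
to the vanishing of the one-shot zero-error capacity \cite{srd}, that is,
to the absence of rank-one matrices orthogonal to all the $V_i^*V_j$.
Genericity arguments for this property, without the bistochastic
constraint, appear in \cite{cch}. The necessity of $k^2\ge2N-1$ is the
familiar bound on completely entangled subspaces \cite{par}; our
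contribution is that bistochastic channels attain it. The quantitative
constructions known to us are the approximately randomizing channels of
Hayden, Leung, Shor and Winter \cite{hlsw} and of Aubrun \cite{aub},
which need at least of order $N$ Kraus operators. Finally, $1-k/(2N)$ is
the limiting trace distance between two independent induced random states
of rank $k<N/2$ \cite{mzb}. Equation (\ref{eq:main}) says that one
channel can bring {\it all} pairs of inputs this close, and that no
bistochastic channel can do better.

We shall work with the following quantity. For two matrices $X,Y$ with
$N$ rows, let
\begin{equation}
\fl d(X,Y)^2:=\min_M\left(\hs{(I-M)X}^2+\hs{MY}^2\right)
=\frac{\hs{X}^2+\hs{Y}^2-\norm{XX^*-YY^*}_1}{2},
\label{eq:d}
\end{equation}
where $M$ runs over orthogonal projections; the equality is Helstrom's
formula. The first expression shows that $d$ is $1$-Lipschitz in the pair
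$(X,Y)$ for the Hilbert--Schmidt norm. It also shows that $d$ does not
increase when $X$ or $Y$ is multiplied on the right by a contraction.
Writing $X^*Y=X^*MY+X^*(I-M)Y$ and using the Cauchy--Schwarz inequality,
we get
\begin{equation}
d(X,Y)^2\ge\frac{\hs{X^*Y}^2}{\norm{X}^2+\norm{Y}^2}.
\label{eq:dlow}
\end{equation}
Let $X_\psi$ be the $N\times k$ matrix with columns $V_i\psi$, so that
$\hT(\psi\psi^*)=X_\psi X_\psi^*$. Then $d(X_\psi,X_\phi)^2\ge1-C$ for
all unit vectors $\psi,\phi$. Ruskai \cite{rus} showed that the
contraction rate is attained on a pair of orthogonal pure states, so
\begin{equation}
1-C=\min\{d(X_\psi,X_\phi)^2 : \psi,\phi \mbox{ orthonormal}\}.
\label{eq:rus}
\end{equation}
In particular, $C=1$ if and only if there are unit vectors with
\begin{equation}
\ip{V_i\psi}{V_j\phi}=0\qquad\mbox{for all } i,j.
\label{eq:zero}
\end{equation}
Such vectors are automatically orthogonal, by (\ref{eq:bis}).

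We begin with the exact threshold.

\begin{theorem}\label{th:threshold}
If $k\le2$ or $k^2\le2N-2$, then no tuple in $\cV_{N,k}$ defines a
strictly contractive channel. If $k\ge3$ and $k^2\ge2N-1$, then the
tuples that do so form a dense open subset of $\cV_{N,k}$.
\end{theorem}

\begin{proof}
The conditions (\ref{eq:zero}) are $k^2$ linear equations for the
rank-one matrix $\phi\psi^*$. Rank-one matrices form a projective variety
of dimension $2N-2$, so there is a solution if $k^2\le2N-2$. This leaves
only $N=k=2$ in the first assertion. By the King--Ruskai normal form
\cite{kr}, the channel is then a mixture of at most two Pauli
conjugations, up to unitaries at the input and the output. The $V_i^*V_j$
are therefore diagonal in a common orthonormal basis, which solves
(\ref{eq:zero}).

From now on let $k\ge3$ and $k^2\ge2N-1$. Openness follows from the
continuity of $C$. Call a tuple $V\in\cM_N^k$ {\it rigid} if, for every
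non-scalar $A\in\cM_N$, the $kN\times2N$ matrix with block rows
$(V_i,AV_i)$ has rank at least $N+2$. For a rigid tuple, and any matrices
$A,B$ and vectors $v_i,\phi$,
\begin{equation}
AV_i-V_iB=v_i\phi^*\ \mbox{ for all } i
\quad\Longrightarrow\quad A\in\C I .
\label{eq:rigid}
\end{equation}
Rigidity is preserved by $V_i\mapsto gV_ih$ with $g,h$ invertible. It is
a Zariski open condition, because $A$ may be taken in the projective
space of traceless matrices.

We first exhibit a rigid point of $\cV_{N,k}$. Let $G_1$ be the cyclic
shift and $G_2$ the diagonal matrix of $N$th roots of unity, so that
$G_2G_1=\omega G_1G_2$ with $\omega=\exp(2\pi\rmi/N)$. Put
$V^0=3^{-1/2}(I,G_1,G_2,0,\ldots,0)$. If the rank condition fails for
some $A$, then $[A,G_1]=u\phi^*$ and $[A,G_2]=v\phi^*$ with $\phi\ne0$.
The commutation relation gives
$$
v\phi^*G_1+G_2u\phi^*=\omega(u\phi^*G_2+G_1v\phi^*).
$$
If $\phi^*$, $\phi^*G_1$ and $\phi^*G_2$ are linearly independent, then
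$u=v=0$. Otherwise we may assume $\phi^*G_1=\phi^*(aI+bG_2)$, since the
Fourier basis exchanges the roles of $G_1$ and $G_2$. The support of
$\phi$ is then shift invariant, so no coordinate of $\phi$ vanishes. As
$[A,G_2]$ has zero diagonal, $v=0$ and $A$ is diagonal. Each row of
$[A,G_1]$ now has at most one nonzero entry, so $u=0$ too. In either case
$A$ commutes with $G_1$ and $G_2$, and is scalar. Thus $V^0$ is rigid.

Next we show that strictly contractive tuples are dense in the set
$\cV^\circ$ of rigid points of $\cV_{N,k}$. Pairing the differential of
the map $V\mapsto(\sum_iV_iV_i^*,\sum_iV_i^*V_i)$ with $(A,-B)$ gives the
functional
$$
\ell_{A,B}(\dot V)=\sum_i\tr[\dot V_i^*(AV_i-V_iB)]
+\sum_i\tr[(V_i^*A-BV_i^*)\dot V_i].
$$
At a point of $\cV^\circ$ it vanishes identically only when $A=B\in\C I$.
The map is therefore a submersion there, into the pairs of Hermitian
matrices of equal trace. Hence $\cV^\circ$ is a manifold, and every
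complex-valued real-linear functional that vanishes on its tangent space
equals $\ell_{A,B}$ for some $A,B\in\cM_N$.

Suppose that $C=1$ on a nonempty open subset of $\cV^\circ$. At each of
its points take a solution of (\ref{eq:zero}), and let $P$ project onto
the span of the $V_i\psi$. With $P^\perp=I-P$, we have
\begin{equation}
P^\perp V_i\psi=0,\qquad \phi^*V_i^*P=0,\qquad \phi^*\psi=0 .
\label{eq:inc}
\end{equation}
A semialgebraic family of nonempty sets has a semialgebraic selection,
and a semialgebraic map is $C^1$ off a set of smaller dimension
\cite{vdd}. After shrinking the open set we may thus assume that
$\psi,\phi,P$ are $C^1$ functions of $V$, and that $P$ has constant rank
$r\le k$. Fix $V$ and differentiate (\ref{eq:inc}) along a tangent vector
$\dot V$. With $F=P^\perp\dot PP$, this gives
$\dot\phi^*\psi+\phi^*\dot\psi=0$ and
\begin{equation}
\fl P^\perp\dot V_i\psi=FV_i\psi-P^\perp V_i\dot\psi,\qquad
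\phi^*\dot V_i^*P=-\phi^*V_i^*F-\dot\phi^*V_i^*P .
\label{eq:diff}
\end{equation}
Taken together, the left-hand sides belong to a complex vector space of
dimension $k(N-r)+kr=kN$. The right-hand sides are {\it complex} linear
in $(F,\dot\psi,\dot\phi^*)$. This triple obeys one complex linear
constraint, and the directions $\dot\psi\in\C\psi$, $\dot\phi\in\C\phi$
contribute nothing. As $\dot V$ varies, the left-hand sides therefore
stay in a complex subspace of codimension at least
$$
kN-r(N-r)-(2N-3)\ge2 .
$$
To check the inequality, note that $kN-r(N-r)\ge k^2$ if $2k\le N+1$,
while $kN-r(N-r)\ge N^2/4+N\ge2N-1$ if $2k\ge N+2$.

On the other hand, a linear functional annihilating this subspace is
given by vectors $u_i=P^\perp u_i$ and $v_i=Pv_i$ for which
$\sum_i(u_i^*\dot V_i\psi+\phi^*\dot V_i^*v_i)$ vanishes on the tangent
space. This expression is then some $\ell_{A,B}(\dot V)$. Comparing the
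parts antilinear and linear in $\dot V$, we find
$$
AV_i-V_iB=v_i\phi^*,\qquad V_i^*A-BV_i^*=\psi u_i^* .
$$
By (\ref{eq:rigid}), $A$ is scalar, and subtracting it from both $A$ and
$B$ we may take $A=0$. Then
$-B=(\sum_iV_i^*v_i)\phi^*=\psi\sum_iu_i^*V_i$, so $-B=z\psi\phi^*$ for
some $z\in\C$. It follows that $v_i=zV_i\psi$ and $u_i^*=z\phi^*V_i^*$.
The annihilator thus has dimension at most one, a contradiction.

It remains to show that $\cV^\circ$ is dense in $\cV_{N,k}$. As in
operator scaling \cite{gur}, let $SL_N\times SL_N$ act on $\cM_N^k$ by
left and right multiplication. Call a tuple balanced if both sums in
(\ref{eq:bis}) are scalar. We use three standard facts \cite{kn,mfk}.
\begin{itemize}
\item[(i)] An orbit is closed if and only if it contains a balanced
tuple. Such a tuple has minimal norm in its orbit, and is unique there up
to $SU_N\times SU_N$.
\item[(ii)] Invariant polynomials separate closed orbits.
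\item[(iii)] The stable tuples, those with closed orbit and finite
stabilizer, form a Zariski open set.
\end{itemize}
By (i) and (\ref{eq:rigid}), $V^0$ is stable. Hence any $V\in\cV_{N,k}$
is a limit of rigid stable tuples in $\cM_N^k$. Replace each of them by a
balanced tuple in its orbit. The new sequence is bounded, so a
subsequence converges to a balanced tuple with the same invariants as
$V$. By (i) and (ii), multiplication by fixed unitaries makes this limit
equal to $V$. Rescaling the terms by numbers tending to one places them
in $\cV^\circ$.
\end{proof}

This argument gives no estimate of $1-C$. A probabilistic construction
supplies one as soon as $k$ exceeds the threshold by a fixed factor.

\begin{theorem}\label{th:random}
(i) For every $\epsilon>0$ there is $c_\epsilon>0$ such that
$\beta(N,k)\ge c_\epsilon k/N$ whenever $\sqrt{(2+\epsilon)N}\le k\le N$.

(ii) If $k^2/N\to\infty$ and $k/N\to0$, there are uniform mixtures of $k$
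unitary conjugations with $1-C\ge(1-o(1))k/(2N)$. For large $N$ they also
satisfy $\norm{\hT(\sigma)}\le100/k$ for every density matrix $\sigma$.
\end{theorem}

\begin{proof}
Let $\sqrt N\le k\le N$ and $h=k/\sqrt N$. Take $V_i=U_i/\sqrt k$ with
independent Haar unitaries $U_i$, and put
$Y_\psi=(U_1\psi,\ldots,U_k\psi)=\sqrt kX_\psi$. Let
$\Gamma(\psi,\phi)$ be the off-diagonal part of $Y_\psi^*Y_\phi$. We
claim that there is an absolute constant $K\ge1$ such that, with
probability tending to one as $N\to\infty$,
\begin{equation}
\norm{Y_\psi}\le10,\qquad
\hs{\Pi\,\Gamma(\psi,\phi)}\le\frac K2\left(1+\sqrt{sk/N}\right)
\label{eq:unif}
\end{equation}
for all unit vectors $\psi,\phi$, all $1\le s\le k$ and all projections
$\Pi$ of rank at most $s$.

The unit ball of a real normed space of dimension $n$ has a $1/8$-net
with at most $17^n$ points. The norm of a real multilinear form in at
most four variables is at most twice its maximum on such nets. Also,
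$\E\exp\re\ip az\le\exp(|a|^2/4N)$ for a uniform unit vector $z\in\C^N$.
For fixed $v,f,\psi$ of norm at most one, it follows that
$\re\ip v{Y_\psi f}$ exceeds $5$ with probability at most $\rme^{-25N}$.
Since $17^{6N}\rme^{-25N}\to0$, the first bound holds.

For the second it suffices to bound $\re\tr[W^*\Gamma(\psi,\phi)]$ for
$W=AB$, where $A$ is $k\times s$ with $\norm A\le1$ and $B$ is
$s\times k$ with $\hs B\le1$. Fix $A,B,\psi,\phi$. The terms with $i<j$
add up to $\sum_j\re\ip{a_j}{U_j\phi}$, where
$a_j=\sum_{i<j}W_{ij}U_i\psi$ depends only on $U_1,\ldots,U_{j-1}$.
Replace $a_j$ by zero if $|a_j|^2>100\sum_i|W_{ij}|^2$. This changes
nothing when the first bound holds. By successive conditioning, the
modified sum exceeds $t$ with probability at most $\exp(-Nt^2/100)$. The
terms with $i>j$ are treated in the same way. Take $t^2=1300(1+sk/N)$ and
sum over the $17^{4N+4sk}$ net points and over $s$. This proves
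(\ref{eq:unif}).

In particular $\hs{\Gamma(\psi,\phi)}\le Kh$. Fix $0<\delta\le1/2$, and
set
$$
s=\lceil K^2h^2/\delta^2\rceil,\qquad m=k-s-1 .
$$
In both applications below, $m$ is positive. Since
$Y_\psi^*Y_\psi=I+\Gamma(\psi,\psi)$, at most $s$ eigenvalues of
$Y_\psi^*Y_\psi$ lie outside $[1-\delta,1+\delta]$.

We now bound $\Gamma$ from below. Fix an orthonormal pair $\psi,\phi$,
for which $\Gamma(\psi,\phi)=Y_\psi^*Y_\phi$. Condition on a value of
$Y_\psi$ with the spectral property just stated. The vectors $U_j\phi$
are then independent and uniform on the unit spheres of
$(U_j\psi)^\perp$. Each of these hyperplanes meets the spectral subspace
of $Y_\psi Y_\psi^*$ for $[1-\delta,\infty)$ in dimension at least $m$.
Hence $\hs{\Gamma(\psi,\phi)}^2\ge(1-\delta)\sum_jb_j$, where the $b_j$
are independent, each distributed as the squared length of $m$
coordinates of a uniform unit vector in $\C^{N-1}$. Jensen's inequality,
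applied to the squared radius of a Gaussian vector, gives
$\E\exp[-\lambda(N-1)b_j]\le(1+\lambda)^{-m}$ for $\lambda>0$. Taking
$1+\lambda=1/\theta$ with $0<\theta<1$, we see that
$\sum_jb_j\le\theta km/N$ has probability at most
$(\theta\rme^{1-\theta})^{km}$.

For $0<\eta<1$, the orthonormal pairs have an $\eta$-net with at most
$(3/\eta)^{4N}$ points in the norm $\max(|\psi|,|\phi|)$. By
sesquilinearity, moving to the nearest net point changes $\Gamma$ by at
most $2\eta Kh$. So if $N$ is large and
\begin{equation}
(3/\eta)^{4N}(\theta\rme^{1-\theta})^{km}\le1/2,
\label{eq:cond}
\end{equation}
then some choice of the $U_i$ satisfies (\ref{eq:unif}) and, for all
orthonormal pairs,
\begin{equation}
\hs{\Gamma(\psi,\phi)}\ge
\left(\sqrt{(1-\delta)\theta m/k}-2\eta K\right)h .
\label{eq:glow}
\end{equation}

To prove (i), we may assume $\epsilon\le1$. Suppose first that $N$ is
large and $k\le\epsilon N/(50K^2)$. With $\delta=1/2$ we have
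$m\ge(1-\epsilon/6)k$, so $km\ge(2+\epsilon/2)N$. Put
$\eta=\sqrt\theta/(8K)$. For $\theta<1/\rme$, the left-hand side of
(\ref{eq:cond}) is at most $[(24K)^4\rme^3\theta^{\epsilon/2}]^N$. Thus
(\ref{eq:cond}) holds for a suitable $\theta$ depending only on
$\epsilon$. Now (\ref{eq:glow}) gives $\hs\Gamma\ge h\sqrt\theta/4$, and
(\ref{eq:dlow}), (\ref{eq:rus}) and (\ref{eq:unif}) give
$1-C\ge\theta k/(3200N)$. Larger values of $k\le N$ are covered, with a
smaller constant, because $\beta$ is nondecreasing in $k$. The finitely
many remaining pairs $(N,k)$ are covered by Theorem \ref{th:threshold}.

To prove (ii), fix a small $\delta$ and put $\theta=1-\delta$,
$\eta=\delta/K$. Here $h\to\infty$, $s=o(k)$ and $km/N\to\infty$. Hence
(\ref{eq:cond}) eventually holds, and $\hs\Gamma\ge(1-3\delta-o(1))h$.
Let $\Pi_\psi$ be the spectral projection of $Y_\psi^*Y_\psi$ for
$[0,1+\delta]$; its corank is at most $s$. Applying (\ref{eq:unif}) to
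$\Gamma(\psi,\phi)$ and to its adjoint $\Gamma(\phi,\psi)$ gives
$\hs{\Gamma-\Pi_\psi\Gamma\Pi_\phi}=o(h)$, uniformly in the pair. By
(\ref{eq:dlow}),
$$
d(Y_\psi,Y_\phi)^2\ge d(Y_\psi\Pi_\psi,Y_\phi\Pi_\phi)^2
\ge\frac{(1-3\delta-o(1))^2h^2}{2(1+\delta)} .
$$
Divide by $k$ and let $\delta\to0$ slowly. The bound on
$\norm{\hT(\sigma)}$ follows from $\norm{Y_\psi}\le10$ by convexity.
\end{proof}

One might hope to do better with structured Kraus operators, for instance
ones of low rank or of very unequal sizes. The next theorem rules this
out and completes the proof of (\ref{eq:main}).

\begin{theorem}\label{th:upper}
We always have $\beta(N,k)\le(k-1)/(N-1)$. If $k/N\to0$, then
$\beta(N,k)\le(1+o(1))k/(2N)$.
\end{theorem}

\begin{proof}
Take a unit vector $\psi$, and let $P$ project onto the span of the
$V_i\psi$. The operator $\sum_iV_i^*PV_i$ fixes $\psi$ and has trace at
most $k$. So some unit vector $\phi\perp\psi$ has
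$\hs{PX_\phi}^2\le(k-1)/(N-1)$. Taking $M=P$ in (\ref{eq:d}) proves the
first assertion.

For the second we use Gaussian inputs from a subspace
$\cK\subseteq\C^N$, which we now choose. Regard the $V_j$ as maps from
$\cK$ to $\C^N$, so that both sums in (\ref{eq:bis}) are at most $I$.
After a unitary mixing of the Kraus operators, and after discarding those
that vanish, we have
$$
\tr V_i^*V_j=m_j\delta_{ij},\qquad m_j>0 .
$$
Fix an integer $\nu\ge1$, and put $L_0=4^\nu$ and $\eta=\sqrt{k/N}$.
Start from $\cK=\C^N$. Whenever $\sum_{m_j\le L_0}V_j^*V_j$ has an
eigenvalue above $\eta$, replace $\cK$ by the orthogonal complement in
$\cK$ of a corresponding eigenvector, and mix again. Each step lowers
$\sum_j\min(m_j,L_0)$ by at least $\eta$. This is clear before the
mixing, and diagonalizing the Gram matrix cannot increase a sum of
concave functions of its diagonal entries. The process therefore stops
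within $L_0k/\eta=o(N)$ steps, leaving
\begin{equation}
\dim\cK=(1-o(1))N,\qquad \sum_{m_j\le L_0}V_j^*V_j\le\eta I .
\label{eq:spread}
\end{equation}

Let $g,g'$ be independent standard complex Gaussian vectors in $\cK$, and
put $X=X_g$, $Y=X_{g'}$. By homogeneity and monotonicity,
$d(X,Y)^2\ge(1-C)\min(|g|^2,|g'|^2)$. The minimum has mean $(1-o(1))N$.
Since $\nu$ is arbitrary, it is enough to prove that
\begin{equation}
\E\,d(X,Y)^2\le k/2+c\,\nu^{-1/4}k+o(k).
\label{eq:goal}
\end{equation}
Here and below $c$ denotes absolute constants, and $o(k)$ is uniform over
channels for fixed $\nu$.

For each $j$, the sum of $L/m_j$ over the powers of two $L<m_j$ is at
most $2$. We can thus choose $L\in\{2^{\nu+1},\ldots,2^{2\nu}\}$ with
\begin{equation}
\sum_{m_j>L}\frac1{m_j}\le\frac{2k}{\nu L}.
\label{eq:scale}
\end{equation}
Call $j$ heavy if $m_j>L$, and light otherwise. Let $k_+,k_-$ be the
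numbers of heavy and light indices, and let $X_\pm,Y_\pm$ collect the
corresponding columns. We estimate the two groups separately, and then
show that they hardly interact.

{\it The heavy columns.} Write $(X_+,Y_+)=\hZ D$, where $D$ is diagonal
and lists each heavy $\sqrt{m_j}$ twice. Put $\hZ^*\hZ=I+\Delta$. The
matrix $\Delta$ has mean zero. Both $\ip{V_ig}{V_jg}$ and
$\ip{V_ig}{V_jg'}$ have variance $\hs{V_i^*V_j}^2$. Hence each of the
four $k_+\times k_+$ blocks of $\Delta D$ has mean squared
Hilbert--Schmidt norm
\begin{equation}
\sum_{i,j\ {\rm heavy}}\hs{V_i^*V_j}^2/m_i\le k_+ .
\label{eq:second}
\end{equation}
We claim that a second factor of $\Delta$ makes this small:
\begin{equation}
\E\hs{\Delta^2D}^2\le ck/L .
\label{eq:fourth}
\end{equation}

To see this, let $\xi=(g,g')$. The columns of $\hZ$ are $W_i\xi$, where
$$
\tr W_i^*W_j=\delta_{ij},\qquad \sum_iW_iW_i^*\le2I/L,\qquad
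\sum_iW_i^*W_i\le I/L .
$$
Let $u,w$ be $\C^{2k_+}$-valued polynomials of degree at most four in
$\xi,\bar\xi$. Gaussian integration by parts gives
$$
\E\ip u{\Delta w}=\sum_{i,j,a,b}(W_i^*W_j)_{ab}\,
\E\,\frac{\partial^2(\bar u_iw_j)}{\partial\xi_a\,\partial\bar\xi_b}.
$$
Expand the derivative by the product rule. For arrays of vectors
$x_i,y_j$ and of matrices $Q_j$, with Euclidean norms $|x|,|y|,|Q|$, the
Cauchy--Schwarz inequality gives
\begin{eqnarray*}
\Big|\sum_{i,j}\ip{W_ix_i}{W_jy_j}\Big|\le\frac2L|x||y|,\qquad
\Big|\sum_{i,j}\ip{W_iy_j}{W_jx_i}\Big|\le\frac1L|x||y|,\\
\Big|\sum_{i,j}\bar u_i\,\tr(W_i^*W_jQ_j)\Big|\le\sqrt{2/L}\,|u||Q| .
\end{eqnarray*}
The first two bounds cover the terms in which each factor is
differentiated once. The third, and its complex conjugate, cover the
other two terms. By the Hermite expansion, the arrays of first and second
derivatives of a polynomial of degree at most four have $L^2$ norm at
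most $c$ times that of the polynomial. Therefore
$|\E\ip u{\Delta w}|^2\le(c/L)\,\E|u|^2\,\E|w|^2$. Let $w$ be a column of
$\Delta D$ and $u=\Delta w$. Summing over the columns and using
(\ref{eq:second}), we obtain (\ref{eq:fourth}).

As $2k\le N$, we may write $\hZ=U(I+\Delta)^{1/2}$ with $U$ an isometry.
Deleting the two off-diagonal blocks of $(I+\Delta)^{1/2}$ turns
$(X_+,Y_+)$ into a pair with orthogonal ranges, on which $d$ vanishes.
Now $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. The Lipschitz property of
$d$, together with (\ref{eq:second}) and (\ref{eq:fourth}), thus gives
\begin{equation}
\left[\E\,d(X_+,Y_+)^2\right]^{1/2}\le\sqrt{k_+/2}+c\sqrt{k/L}.
\label{eq:heavy}
\end{equation}

{\it The light columns.} These need not be nearly orthogonal, and we use
resolvents instead. The technique of integration by parts combined with
the Poincar\'e inequality is that of \cite{hat}. The principle that a
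small covariance, here (\ref{eq:spread}), makes a Gaussian matrix behave
like its free model is due to \cite{bbv}.

In this part all indices are light. Write $X_-=\sum_ag_aA_a$, and define
the mutually adjoint completely positive maps
$$
\Phi(J)=\sum_aA_aJA_a^*,\qquad
\Phi^*(J)=\sum_aA_a^*JA_a=(\tr V_i^*JV_j)_{ij}.
$$
Then $\Phi(I)\le I$, and $\Omega:=\Phi^*(I)={\rm diag}(m_j)\le LI$. By
(\ref{eq:spread}), the Gram matrix of the $A_a$ is at most $\eta I$, so
$\sum_a|\tr A_aJ|^2\le\eta\hs J^2$. For $t>0$ put
\begin{eqnarray*}
H=X_-X_-^*-Y_-Y_-^*,\qquad \cR=(t+\rmi H)^{-1},\qquad R=\E\cR,\\
B=\Phi^*(R),\qquad \Xi=\Phi^*(\cR)-B,\qquad Q=2B(I+B^2)^{-1}.
\end{eqnarray*}
Since $H$ and $-H$ have the same law, $R=\E\,t(t^2+H^2)^{-1}$. In
particular $B\ge0$ and $0\le Q\le I$.

The entries of $\Xi$ are the centred variables $\tr(\cR J)$ with
$J=V_jV_i^*$. The Gaussian Poincar\'e inequality bounds the variance of
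each by the expected sum of its squared derivatives in
$g,\bar g,g',\bar g'$. For the first group,
$$
\sum_a|\partial\,\tr(\cR J)/\partial g_a|^2\le\eta\hs{X_-^*\cR J\cR}^2,
$$
and the other three are analogous. Summed over $i,j$, both $JJ^*$ and
$J^*J$ are at most $\eta I$. As $\norm\cR\le1/t$ and
$\E\hs{X_-}^2\le Lk$, we get
\begin{equation}
\E\hs\Xi^2\le4\eta^2Lk/t^4 .
\label{eq:var}
\end{equation}

For a deterministic $J$, integration by parts gives
$$
\E[\cR X_-JX_-^*]=R\,\Phi(J)-\rmi\,\E[\cR X_-(B+\Xi)JX_-^*].
$$
The same identity holds for $Y_-$ with the opposite sign in the last
term. Use $J=(I+\rmi B)^{-1}$ in the first identity and its adjoint in
the second, and insert the results in $\E[\cR(t+\rmi H)]=I$. Since
$Q=\rmi(J-J^*)$, this yields
$$
R\,(t+\Phi(Q))=I-\E[\cR X_-\Xi JX_-^*]-\E[\cR Y_-\Xi J^*Y_-^*].
$$
Put $\tilde R=(t+\Phi(Q))^{-1}$ and $\tilde B=\Phi^*(\tilde R)$. Wick's
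formula gives $\E\norm{X_-}_4^4=\tr\Omega^2+\tr\Phi(I)^2\le2L^2k$. By
H\"older's inequality and (\ref{eq:var}),
\begin{equation}
\norm{B-\tilde B}_1\le\norm{R-\tilde R}_1\le6\eta L^{3/2}k/t^4 .
\label{eq:dyson}
\end{equation}

We now compare the two functions
\begin{eqnarray*}
f(t)=\frac12\,\E\,\tr\ln(I+H^2/t^2),\\
\Lambda(t)=\tr\ln(I+B^2)-\tr BQ+\tr\ln(I+\Phi(Q)/t).
\end{eqnarray*}
Both vanish at infinity. Differentiation in $t$ gives
$$
\Lambda'-f'=\tr(\tilde R-R)+\tr[(\tilde B-B)Q'],
$$
and $\norm{Q'}\le2\norm{B'}\le2L/t^2$. Since $\eta\to0$ and $L\le L_0$,
integrating with the help of (\ref{eq:dyson}) shows that
$f(t)=\Lambda(t)+o(k)$ for each fixed $t$.

For positive matrices let
$S(A\|A')=\tr(A\ln A-A\ln A'-A+A')\ge0$ be the relative entropy. The
definition of $\tilde R$ gives
$$
\Lambda=\tr\ln(I+B^2)+S(I\|t\tilde R)+\tr[(\tilde B-B)Q].
$$
Relative entropy is monotone under trace-preserving completely positive
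maps \cite{lin}. It is also monotone under $\Phi^*$, which becomes trace
preserving when one more output block is added. Hence
$S(I\|t\tilde R)\ge S(\Omega\|t\tilde B)$. By von Neumann's trace
inequality, the latter does not increase if both matrices are replaced by
the diagonal matrices of their decreasingly ordered eigenvalues. Finally,
$\ln(1+x^2)$ is $1$-Lipschitz, so (\ref{eq:dyson}) lets us replace $B$ by
$\tilde B$ at a cost $o(k)$. For each fixed $t$ we conclude that
\begin{equation}
f(t)\ge\sum_jF(m_j,t)-o(k),
\label{eq:decouple}
\end{equation}
where
$$
F(m,t):=\min_{b>0}\left[\ln(1+b^2)+tb-m-m\ln(tb/m)\right].
$$

We have $0\le F(m,t)\le\ln(1+m^2/t^2)$. The minimizer is the unique
solution $b$ of $tb+2b^2/(1+b^2)=m$. It decreases with $t$, and
$-t\,\partial_tF=2b^2/(1+b^2)$. Integrating by parts and then exchanging
the order of integration, we find
\begin{eqnarray*}
\int_0^\infty F(m,t)\,\rmd t
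&=&\int_0^\infty\max\left(\frac mb-\frac{2b}{1+b^2},0\right)
\frac{4b\,\rmd b}{(1+b^2)^2}\\
&\ge&\int_0^\infty\left(\frac{4m}{(1+b^2)^2}
-\frac{8b^2}{(1+b^2)^3}\right)\rmd b=\pi\left(m-\frac12\right).
\end{eqnarray*}
Also $\int_0^\infty f(t)\,\rmd t=(\pi/2)\,\E\norm H_1$. The positive part
of $k^{-1}[\sum_jF(m_j,t)-f(t)]$ is at most the integrable function
$\ln(1+L_0^2/t^2)$. We may therefore integrate (\ref{eq:decouple}) by
dominated convergence, and (\ref{eq:d}) gives
\begin{equation}
\E\,d(X_-,Y_-)^2=\sum_jm_j-\frac12\,\E\norm H_1\le k_-/2+o(k).
\label{eq:light}
\end{equation}

{\it The two groups together.} Put $Z_\pm=(X_\pm,Y_\pm)$, and let $E$ be
the spectral projection of $\hZ\hZ^*$ for $[1/2,\infty)$. Then
$$
\rho^2:=\hs{(I-E)Z_+}^2+\hs{EZ_-}^2
\le8\hs{\Delta^2D}^2+2\hs{\hZ^*Z_-}^2 .
$$
As in (\ref{eq:second}), $\E\hs{\hZ^*Z_-}^2=4\,\tr(G_+G_-)$, where
$$
G_+=\sum_{i\ {\rm heavy}}V_iV_i^*/m_i,\qquad
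G_-=\sum_{j\ {\rm light}}V_jV_j^* .
$$
The Kadison--Schwarz inequality gives
$\tr G_+^2\le\sum_{i\ {\rm heavy}}1/m_i$, while
$\tr G_-^2\le\tr G_-\le Lk$. By (\ref{eq:scale}) and (\ref{eq:fourth}),
it follows that $\E\rho^2\le ck/\sqrt\nu$.

Replacing $Z_+$ by $EZ_+$ and $Z_-$ by $(I-E)Z_-$ places the two groups
in orthogonal subspaces, across which $d^2$ is additive. Using the
Lipschitz property twice, we obtain
$$
d(X,Y)\le\left[d(X_+,Y_+)^2+d(X_-,Y_-)^2\right]^{1/2}+2\rho .
$$
Together with (\ref{eq:heavy}), (\ref{eq:light}) and $k_++k_-\le k$, this
proves (\ref{eq:goal}).
\end{proof}

\begin{rem}
Two ranges with $k\le N$ are only partly settled. In the window
$2N-1\le k^2\le(2+o(1))N$ we have shown that $\beta(N,k)$ is positive,
but have not found its order. When $k$ is proportional to $\sqrt N$
(above this window) or to $N$, we have found the order but not the
constant.
\end{rem}

We close with the consequences for the two settings considered in
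\cite{rag}, irreversible processes and noisy registers.

For an irreversible process with $k\ll N$, the coefficient in
(\ref{eq:rag}) is at most $(1+o(1))k/(4N)$, and this value is attained
once $k\gg\sqrt N$. Replacing $1-C$ by $1-C^2$, as is done for special
channels in \cite{rag}, gains at most a factor of two. Yet the channels
of Theorem \ref{th:random}(ii), which contract at the asymptotically
optimal rate, give every pure state an entropy of at least
$\ln k-\ln100$. This is within a constant of the maximum $\ln k$. Their
entropy gain on pure states thus diverges, while the gain guaranteed by
(\ref{eq:rag}) tends to zero.

For a register of $n\ge2$ qubits, suppose that bistochastic noise arises
from coupling to $q$ fresh qubits in a pure state. By Theorem
\ref{th:threshold}, the noise can be strictly contractive if and only if
$q>n/2$. If $q\le n/2$, one classical bit can always be carried through a
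step of the noise without error. If $q>n/2$, this is impossible for a
dense open set of such noise models. Even then, by Theorems
\ref{th:random} and \ref{th:upper}, a contraction rate bounded away from
one as $n\to\infty$ can be achieved if and only if $q\ge n-O(1)$.

\end{document}
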